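# Polynomial-Time Learning of Wide Deep Networks with Sparsely Connected Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning, from Gaussian examples, a sum of polynomially many multi-index functions whose index sets may overlap. Each summand is an unknown piecewise polynomial, of bounded complexity, in a few unknown linear features. Each feature enters a bounded number of summands. The model contains ReLU networks of any constant depth with a dense first layer, a dense linear output, and bounded fan-in and fan-out in between. It also contains maxout networks and oblique decision forests. Earlier polynomial-time guarantees for wide ReLU networks with non-degenerate weights stop at one hidden layer. We give an algorithm whose sample size and running time are polynomial in the dimension, the width and the inverse accuracy. Only the first layer has to be non-degenerate: it may be well conditioned, or it may have any polynomial width and be incoherent or randomly perturbed. The remaining weights and all biases are arbitrary, subject to a bound on their size. The estimator is improper, and the degree of the polynomial is a large constant.

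**Keywords:** Deep Network, Multi-Index Model, Tensor, Smoothed Analysis.

## 1. Introduction

This paper concerns a regression model in which the response is a sum of many nonlinear terms, each seeing the input through a few hidden linear features. One observes independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and
$$\mathbb E(y\mid x)=f(x)=\sum_{m=1}^M g_m(W_{S_m}^Tx).\tag{1.1}$$
Here $W=[w_1|\cdots|w_n]\in\mathbb R^{d\times n}$, and $W_{S_m}$ consists of the columns indexed by a small set $S_m\subseteq[n]$. We call the features $w_i\cdot x$ *neurons* and the summands *units*. The matrix $W$, the sets $S_m$ and the links $g_m$ are all unknown. The sets may overlap, and $n$ may be much larger than $d$.

The main example is a ReLU network with $L$ hidden layers,
$$h^{(1)}=(W^Tx+b^{(1)})_+,\qquad h^{(l)}=(W^{(l)}h^{(l-1)}+b^{(l)})_+,\qquad f(x)=a\cdot h^{(L)},\tag{1.2}$$
in which every row and column of $W^{(2)},\dots,W^{(L)}$ has at most $k$ nonzero entries. No sparsity is imposed on $W$ or $a$. We ask whether such a function can be learned to accuracy $\epsilon$ in time polynomial in $d$, $n$ and $1/\epsilon$, and we answer in the affirmative.

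### 1.1. Existing results and our contributions

**1.1.1. Previous results for ReLU networks and our contributions.** Networks with one hidden layer and well-conditioned weights can be learned from Gaussian examples in polynomial time [17, 22]. Awasthi, Tang and Vijayaraghavan [2], whose work is the closest to ours, allow biases and any polynomial width when the weights are randomly perturbed. Recent work [13] treats positive combinations of ReLUs in fully polynomial time.

Deeper networks behave differently. Two hidden layers are already hard in the worst case [8]. Daniely, Srebro and Vardi [10] showed, under a cryptographic assumption, that depth-three networks remain hard after their parameters are randomly perturbed. This leaves open which wide, deep ReLU architectures are efficiently learnable.

The available algorithms do not answer this question for (1.2). The running time in [9] is exponential in the size of the network. In [11], all weights are random and the exponent grows with $1/\epsilon$. Other results concern random generative networks [1], a sigmoid layer under a single output nonlinearity [18], very high thresholds [19], or a polynomial feature followed by a link [26].

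**Our main contribution** is a polynomial-time algorithm for (1.2), for all fixed $L$ and $k$, under a condition on the first layer alone. The upper weights may be tiny, may cancel, and may make some neurons unidentifiable. We know of no earlier guarantee of this kind, even for $L=k=2$ and an orthogonal matrix $W$.

**1.1.2. Relation to multi-index and additive models and our contributions.** The theory of multi-index models (see [24] and its references) addresses a single term of (1.1) of small dimension. In our model, the relevant subspace can be all of $\mathbb R^d$. Sums of many terms are learned in [27], but each term is a single-index function and the directions are nearly orthogonal. Overlapping terms in a rotated basis are studied in [3], using evaluations of gradients and Hessians. **Our contribution** is to allow terms that are multi-index, overlapping and overcomplete at the same time, using random examples only.

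**1.1.3. Relation to tensor decompositions and moment problems and our contributions.** Our algorithm uses spaces of partial derivatives, as do [7, 16], and polynomials that nearly vanish on the hidden directions, as does [14]. Its search for a rank-deficient combination of tensor layers is related to Jennrich's algorithm [25] and to the kernel attack on MinRank [20]. The methods of [7, 16] split a vector space into a direct sum. Overlapping units need not produce such a sum. **Our contribution** is a way to isolate one neighborhood of neurons at a time, with neither a direct sum nor a spectral gap.

We also show that a bounded window of Hermite coefficients of a piecewise polynomial controls all higher ones, with polynomial loss. Differential operators were used to recover univariate piecewise functions from moments in [4]. Our estimate is multivariate and is uniform over all positions of the pieces.

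### 1.2. Notations

Throughout, $C$ denotes a constant that depends only on the fixed integer parameters of a statement and may change between appearances. We write $P_V$ for the orthogonal projector onto $V$, $\partial_v$ for a directional derivative, and $\sigma_{\min}(A)=\min_{\|u\|=1}\|Au\|$.

A *form* is a homogeneous polynomial. Polynomials carry the rotation-invariant inner product $\langle P,Q\rangle=(P(\partial)Q)(0)$, so that $\|\sum c_\alpha\xi^\alpha\|^2=\sum\alpha!\,|c_\alpha|^2$. For a form $P$ of degree $j$,
$$\begin{gathered}\|\partial_vP\|\le\sqrt j\,\|v\|\|P\|,\qquad \|(v\cdot\xi)P\|\le\sqrt{j+1}\,\|v\|\|P\|,\\ \sigma_{\min}(A)^j\|P\|\le\|P\circ A^T\|\le\|A\|^j\|P\|.\end{gathered}\tag{1.3}$$

Let $\varphi$ be the standard Gaussian density, $\|\cdot\|_2$ the norm of $L^2(\varphi)$, and $\mathrm{He}_\alpha$ the monic Hermite polynomials. For a function or tempered distribution $h$, the Taylor term of degree $j$ of $\xi\mapsto\mathbb Eh(x+\xi)$ is
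$$h_{[j]}(\xi)=\sum_{|\alpha|=j}\mathbb E[h\,\mathrm{He}_\alpha]\,\xi^\alpha/\alpha!.\tag{1.4}$$
This correspondence sends $\mathrm{He}_\alpha$ to $\xi^\alpha$. It satisfies $\|h\|_2^2=\sum_j\|h_{[j]}\|^2$ and $(\partial_vh)_{[j]}=\partial_v(h_{[j+1]})$.

## 2. The model and its assumptions

### 2.1. The network formulation

For a neuron $i$, define its first and second neighborhoods by
$$I_i=\bigcup_{m:\,i\in S_m}S_m,\qquad I_i^+=\bigcup_{k\in I_i}I_k.$$
Let $U_i$ and $U_i^+$ be the spans of the corresponding columns of $W$. Neurons that belong to no unit are discarded, and all sets $S_m$ are nonempty. A polynomial in $t\in\mathbb R^n$ is called *local* if each of its monomials involves variables from a single set $S_m$.

We call $g$ an *$s$-piecewise polynomial* if there are at most $s$ affine hyperplanes such that $g$ is a polynomial of degree at most $s$ on each connected component of their complement. Continuity is not required.

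### 2.2. Assumptions

Fix positive integers $K,r,s$. The number $B\ge1$ may grow with $d$ and $n$.

**A1.** Each neuron $i$ belongs to at most $K$ units, and $|I_i|\le K$.

**A2.** For all $i,k\in[n]$, one has $\|w_i\|\le B$ and $\sigma_{\min}(W_{I_i\cup I_k})\ge1/B$. For every $i$, there is a form $Q_i$ of degree $r$ on $\mathbb R^d$ with $\|Q_i\|\le B$ and
$$Q_i(Wc)=c_i^r\quad\text{whenever $c\in\mathbb R^n$ is supported on one of the sets $S_m$.}\tag{2.1}$$

**A3.** Each $g_m$ is an $s$-piecewise polynomial, and $|g_m(t)|\le B(1+\|t\|)^s$.

**A4.** $\mathrm{Var}(y\mid x)\le B^2$.

Assumption A1 bounds fan-in and fan-out, and it implies $M\le Kn$. Assumption A2 is the only non-degeneracy condition. For $K=1$, it amounts to robust linear independence of the tensors $w_i^{\otimes r}$, the type of condition used in [2]. The algorithm does not know the forms $Q_i$. Assumption A3 contains upper bounds only, so no unit needs to have a minimal strength.

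For a failure probability $\delta\in(0,1)$, set $\Lambda=2dnB/\delta$. Since $\Lambda\ge2$, constants can be absorbed into $\Lambda^C$. In particular, $\|f\|_2\le\Lambda^C$.

## 3. The derivative tensor and its properties

### 3.1. Structure of the derivative tensor

Put
$$D=\tbinom{K+r-1}{r},\qquad p=D+Kr+r+1,\qquad q=(Ks+p+1)\,3^{2^{Ks}}+r+1.$$
Let $F_j=f_{[j]}$, and let $G_j$ be the Taylor term of degree $j$ of the function $t\mapsto\sum_m\mathbb E\,g_m(t_{S_m}+W_{S_m}^Tx)$. Then $G_j$ is local and $F_j=G_j\circ W^T$. The forms $F_j$ can be estimated from the data, whereas the sparsity of the network appears in $G_j$. The first lemma passes between them, even when $n>d$.

**Lemma 1.** *Let A1 and A2 hold, and let $H$ be a local form. Then $Q_i(\partial)(H\circ W^T)=(\partial_i^rH)\circ W^T$. If $Kr\le\deg H\le q$, then $\|H\|\le\Lambda^C\|H\circ W^T\|$.*

Consequently, the form
$$R_{ij}=Q_i(\partial)F_j=(\partial_i^rG_j)\circ W^T\tag{3.1}$$
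depends only on $P_{U_i}\xi$. Our aim is to find a small subspace on which it essentially depends.

For $v\in\mathbb R^d$, define a linear map on forms $Q$ of degree $r$ by
$$T_vQ=\big(\partial_vQ(\partial)F_j\big)_{j=p}^q.\tag{3.2}$$
The matrices $T_{e_1},\dots,T_{e_d}$, written in orthonormal bases, are the layers of the *derivative tensor*. One has $T_v=\sum_lv_lT_{e_l}$.

### 3.2. Properties of the layers and of the links

If $a\perp U_i$, then $Q_i$ lies in the kernel of $T_a$. Every subspace of dimension $K+1$ contains such a vector $a$, so it can be found by a search in bounded dimension. The next lemma shows that, for a random choice, the entire kernel sees only the second neighborhood of $i$.

**Lemma 2.** *Let A1–A3 hold, and let $Z\in\mathbb R^{d\times(K+1)}$ have independent standard normal entries. With probability at least $1-\delta/3$, one has $\|Z\|\le\Lambda^C$, and for every $i$ there is a unit vector $c^{(i)}$ such that $a_i=Zc^{(i)}$ satisfies $T_{a_i}Q_i=0$ and*
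$$\|T_vQ\|\le\Lambda^C\,\|T_{a_i}Q\|\quad\text{for all $Q$ and all unit vectors }v\perp U_i^+.\tag{3.3}$$

Both sides of (3.3) scale with the signal. This is why weak units cause no difficulty.

The tensor contains only the degrees $p,\dots,q$, while accuracy $\epsilon$ requires degrees up to a power of $1/\epsilon$. The following lemma connects the two ranges.

**Lemma 3.** *Let $g$ be an $s$-piecewise polynomial on $\mathbb R^k$ with $|g(z)|\le(1+\|z\|)^s$.*

*(a) For $J\ge1$, one has $\sum_{j>J}\|g_{[j]}\|^2\le CJ^{-1/2}$.*

*(b) Let $h=\partial_{u_1}\cdots\partial_{u_\nu}g$ with $\|u_l\|\le1$. Let $p_0\ge1$, $q_0=(s+p_0+\nu+1)3^{2^s}$ and $0<\eta\le1$. If $\|h_{[j]}\|\le\eta$ for $p_0\le j\le q_0$, then*
$$\|h_{[j]}\|\le Cj^C\eta^{1/8}\quad\text{for all }j\ge p_0.$$

*The constants depend only on $k,s,\nu,p_0$.*

### 3.3. Validity of the assumptions

**Lemma 4.** *Let A1 hold, and let $c_0>0$ be a small enough constant depending on $K$ and $\ell\ge1$. Then A2 holds in each of the following cases.*

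*(a) Well-conditioned weights: $\|w_i\|\le B$ and $\sigma_{\min}(W)\ge1/B$. Here $r=1$.*

*(b) Incoherent weights: $\|w_i\|=1$, $|w_i\cdot w_k|\le\mu$ for $i\ne k$, and $\mu+n\mu^\ell\le c_0$. Here $r=\ell$ and $B=C$.*

*(c) Perturbed weights: $n\le c_0d^\ell$ and $w_i=w_i^0+\rho d^{-1/2}\gamma_i$. The sets $S_m$ and the vectors $w_i^0$, $\|w_i^0\|\le1$, are fixed, $0<\rho\le1$, and the $\gamma_i$ are independent standard normal vectors. Here $r=\ell+1$ and $B=(2dn/(\rho\delta))^C$, with probability at least $1-\delta$.*

In the examples, all weights, biases and leaf values are bounded in absolute value by $B_0\ge1$.

**Example 1 (deep networks).** Consider (1.2) with width at most $n$, and treat each term $a_mh_m^{(L)}$ as a unit. A unit depends on at most $k^{L-1}$ neurons, and a neuron reaches at most $k^{L-1}$ units. Hence A1 holds with $K=k^{2(L-1)}$.

A unit is computed by at most $u=Lk^{L-1}$ gates. Given their activation pattern, every pre-activation is affine, so the unit is affine between at most $u2^u$ hyperplanes. Constant units can be merged into another unit. Thus A3 holds with $s=u2^u$ and $B=(2nB_0)^C$. The same argument covers leaky ReLUs, thresholds and overlapping max pooling.

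**Example 2 (maxout and gated networks).** Disjoint units $a_m\max_{i\in S_m}(w_i\cdot x+b_i)$ with $|S_m|\le k$ have $K=k$ and $s=k^2$. Disjoint gated units $a_m(w\cdot x+b)_+(w'\cdot x+b')$ have $K=s=2$.

**Example 3 (oblique forests).** Consider a sum of regression trees of depth $L$ that split on the events $w_i\cdot x>b$. If each direction is used in at most $k$ trees, one can take $K=k2^L$ and $s=2^L$.

## 4. Estimation techniques

### 4.1. Estimation of the subspaces

Following Lemma 2, we search over combinations of layers. For each combination, we restrict all layers to its approximate kernel and examine the Gram matrix of the restrictions.

> **Algorithm 1: Candidate subspaces**
>
> **Input:** $N$ observations; $K,r,s$; threshold $\tau\in(0,1)$.
>
> **Output:** A list $\mathcal V$ of subspaces.
>
> **Steps:**
>
> **1:** For $p\le j\le q$, obtain $\widehat F_j$ from (1.4) using the sample means of $y\,\mathrm{He}_\alpha(x)$. Define $\widehat T_v$ by (3.2) with $\widehat F_j$ in place of $F_j$.
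>
> **2:** Draw $Z$ as in Lemma 2. Take a $\tau^2$-net of the unit sphere in $\mathbb R^{K+1}$ with at most $C\tau^{-2K-2}$ points.
>
> **3:** For each point $c$ of the net, set $a=Zc$ and do:
>
> **3a:** Let $\Pi$ project onto the eigenvectors of $\widehat T_a^{\,T}\widehat T_a$ with eigenvalues at most $\tau^2$.
>
> **3b:** Form the $d\times d$ matrix $Y(k,l)=\langle\widehat T_{e_k}\Pi,\widehat T_{e_l}\Pi\rangle_F$.
>
> **3c:** Add to $\mathcal V$ the span of the $\min(d,K^2)$ leading eigenvectors of $Y$.

### 4.2. Estimation of the regression function

Overlapping units may cancel, so a unit need not be a function of any subspace in the list. We therefore fit polynomials of bounded degree whose coefficients vary along a candidate subspace.

For a subspace $V$, choose an orthogonal matrix $O_V$ whose first $\dim V$ columns span $V$. Consider the orthonormal functions
$$\mathrm{He}_\alpha(O_V^Tx)/\sqrt{\alpha!},\qquad|\alpha|\le J,\qquad\sum_{l>\dim V}\alpha_l\le p,\tag{4.1}$$
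and denote their span by $\mathcal F_J(V)$. For $V\in\mathcal V$, there are at most $(J+1)^{K^2}(d+1)^p$ of them.

> **Algorithm 2: Regression**
>
> **Input:** $N$ new observations; list $\mathcal V$; degree $J\ge p$; parameter $\tau$.
>
> **Output:** Estimator $\hat f$.
>
> **Steps:**
>
> **1:** List the functions (4.1), for all $V\in\mathcal V$, as $\psi_1,\psi_2,\dots$. Compute $\Gamma(k,l)=\mathbb E\,\psi_k\psi_l$.
>
> **2:** Let $\hat\mu_l$ be the sample mean of $y\,\psi_l(x)$.
>
> **3:** Set $\hat\theta=(\Gamma+\tau I)^{-1}\hat\mu$ and $\hat f=\sum_l\hat\theta_l\psi_l$.

## 5. Theoretical analysis

### 5.1. Accuracy of the candidate subspaces

**Theorem 1.** *Let A1–A3 hold, and suppose that $\|\widehat F_j-F_j\|\le\tau^2$ for $p\le j\le q$. On the event of Lemma 2, for every $i\in[n]$ the list $\mathcal V$ contains a subspace $V_i$ such that, with $\eta=\Lambda^C\tau$,*
$$\|\partial_vR_{ij}\|\le\eta\quad\text{for all unit vectors $v\perp V_i$ and all }p\le j\le q.\tag{5.1}$$

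Property (5.1) is weaker than recovery of the weights, which is impossible in general. It is nevertheless enough for approximating $f$.

**Theorem 2.** *Let A1–A3 hold, and let $V_1,\dots,V_n$ satisfy (5.1) with $0<\eta\le1$. For every $J\ge p$, there are functions $\tilde f_i\in\mathcal F_J(V_i)$ with $\|\tilde f_i\|_2\le(\Lambda J)^C$ and*
$$\Big\|f-\sum_i\tilde f_i\Big\|_2\le\Lambda^C\big(J^{-1/4}+J^C\eta^{1/8}\big).$$

### 5.2. Accuracy and running time of the estimator

Running time is measured in real arithmetic operations, with symmetric eigendecomposition charged at cubic cost.

**Theorem 3.** *Let A1–A4 hold and $\epsilon,\delta\in(0,1)$. There are constants $C_1,C_2,C_3$, depending only on $K,r,s$, such that Algorithms 1 and 2 with*
$$J=\lceil(\Lambda/\epsilon)^{C_1}\rceil,\qquad\tau=J^{-C_2},\qquad N=\lceil J^{C_3}\rceil$$
*satisfy $\mathbb P(\|\hat f-f\|_2\le\epsilon)\ge1-\delta$. The sample size, the running time and the cost of evaluating $\hat f$ are at most $(2dnB/(\epsilon\delta))^C$.*

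**Corollary 1.** *Fix $L,k,\ell$. Let $f$ be a network (1.2) of width at most $n$, with all parameters and the conditional standard deviation of $y$ bounded by $B_0\ge1$.*

*(a) If $\sigma_{\min}(W)\ge1/B_0$, or if $W$ is incoherent as in Lemma 4(b), then $f$ is learned to accuracy $\epsilon$, with probability at least $1-\delta$, in time $(2dnB_0/(\epsilon\delta))^C$.*

*(b) If $n\le c_0d^\ell$ and only the first layer is perturbed, as in Lemma 4(c), then the perturbed network is learned to accuracy $\epsilon$, with probability at least $1-2\delta$, in time $(2dnB_0/(\rho\epsilon\delta))^C$.*

*The same conclusions hold for Examples 2 and 3.*

**Remark 1 (Weight recovery and other links).** The proof of Theorem 1 uses only the growth bound in A3 and works for any fixed $q\ge p$. Suppose that $\max_{p\le j\le q}\|\partial_vR_{ij}\|\ge\kappa\|v\|$ for all $i$ and all $v\in U_i$. Then (5.1) gives $\|(I-P_{V_i})P_{U_i}\|\le\Lambda^C\tau/\kappa$, so the list approximately contains all weight vectors. This bound can replace Lemma 3(b). For $B$-Lipschitz links, the identity $\sum_jj\|g_{[j]}\|^2=\mathbb E\|\nabla g\|^2$ can replace Lemma 3(a). Under this margin condition, Theorem 3 therefore extends to such links, at a cost that is also polynomial in $1/\kappa$.

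## 6. Discussion

Non-degenerate weights alone do not make deep networks learnable [10]. We have shown that they do when the hidden layers are sparsely connected, and that non-degeneracy is then needed in the first layer only.

The exponent in Theorem 3 is very large, and we do not propose the algorithm for practical use. Some growth of the exponent is unavoidable for methods that, like ours, use the labels only through correlations $\mathbb E[y\psi(x)]$. By [15], learning a sum of $k$ ReLUs on a hidden plane in this way requires either tolerance $d^{-\Omega(k)}$ or $2^{d^{\Omega(1)}}$ queries. Such a function has the form (1.1) with two orthonormal neurons. It can be viewed as $k$ units with $s=1$, or as one unit with $s=k$. Thus neither the bound on fan-out nor the bound on the complexity of a unit can be dropped for these methods.

We leave open the optimal exponent, proper learning, and non-Gaussian inputs.

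## 7. Supplementary Material

### 7.1. Proofs of statements in Section 5

**Proof of Theorem 1.** By (1.3), $\|T_v\|\le\Lambda^C\|v\|$ and $\|\widehat T_v-T_v\|\le\Lambda^C\tau^2\|v\|$. Fix $i$. Take a net point $c$ within $\tau^2$ of $c^{(i)}$, and let $a,\Pi,Y,V_i$ be the objects computed for it. Then $\|\widehat T_a-T_{a_i}\|\le\Lambda^C\tau^2$. The definition of $\Pi$ and the relation $T_{a_i}Q_i=0$ give
$$\|T_{a_i}\Pi\|\le\Lambda^C\tau,\qquad\|(I-\Pi)Q_i\|\le\tau^{-1}\|\widehat T_aQ_i\|\le\Lambda^C\tau.\tag{7.1}$$

The rank of $\Pi$ is at most $d^r$. Hence (3.3) and (7.1) imply
$$v^TYv=\|\widehat T_v\Pi\|_F^2\le\Lambda^C\tau^2$$
for all unit vectors $v\perp U_i^+$. Since $\dim U_i^+\le K^2$, the Courant–Fischer theorem shows that all but the $K^2$ largest eigenvalues of $Y$ obey this bound. The displayed inequality therefore holds for all unit vectors $v\perp V_i$ as well. For such $v$,
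$$\|T_vQ_i\|\le\|T_v\Pi\|\,\|Q_i\|+\|T_v\|\,\|(I-\Pi)Q_i\|\le\Lambda^C\tau.$$
The components of $T_vQ_i$ are the forms $\partial_vR_{ij}$. ∎

**Proof of Theorem 2.** *Step 1: extension to all degrees.* Let $f^{(i)}$ be the sum of the units that contain $i$. In orthonormal coordinates $z$ on $U_i$, it is a $Ks$-piecewise polynomial bounded by $\Lambda^C(1+\|z\|)^s$.

Let $(u_{ik})_{k\in I_i}$ be the basis of $U_i$ dual to $(w_k)_{k\in I_i}$. By A2, $\|u_{ik}\|\le B$. On functions of $W_{I_i}^T\xi$, the operator $\partial_{u_{ik}}$ differentiates in the $k$-th argument. Units that do not contain $i$ contribute nothing to $\partial_i^rG_j$. Therefore (3.1) gives
$$\partial_vR_{ij}=\big(\partial_{P_{U_i}v}\,\partial_{u_{ii}}^{\,r}f^{(i)}\big)_{[j-r-1]}.$$
After dividing by $\Lambda^C$, apply Lemma 3(b) with $Ks$ in place of $s$, $\nu=r+1$ and $p_0=p-r-1$. Then $q_0=q-r-1$, so (5.1) supplies the hypothesis. We obtain $\|\partial_vR_{ij}\|\le(\Lambda j)^C\eta^{1/8}$ for all $j\ge p$ and all unit vectors $v\perp V_i$.

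Put $\widetilde R_{ij}=R_{ij}\circ P_{V_i}$. In coordinates adapted to $V_i$, this deletes the monomials that involve $V_i^\perp$. Summing over an orthonormal basis of $V_i^\perp$,
$$\|R_{ij}-\widetilde R_{ij}\|\le\Big(\sum_v\|\partial_vR_{ij}\|^2\Big)^{1/2}\le(\Lambda j)^C\eta^{1/8}.\tag{7.2}$$
Also, $\|\widetilde R_{ij}\|\le\|R_{ij}\|\le(\Lambda j)^C$.

*Step 2: reconstruction from derivatives.* Let $j\ge p$. Comparing the coefficients of $\lambda^{Kr}$ in $G_j(t+\lambda t)=(1+\lambda)^jG_j(t)$ yields Euler's identity
$$\binom j{Kr}G_j(t)=\sum_{|\beta|=Kr}\frac{t^\beta}{\beta!}\,\partial^\beta G_j(t).$$
Since $G_j$ is local, only multi-indices $\beta$ supported on a unit contribute. There are at most $Cn$ of them. Each has at most $K$ nonzero entries, so we can fix an index $i=i(\beta)$ with $\beta_i\ge r$. The support of $\beta$ lies in $I_i$. With $\mathcal D_\beta=\partial_{u_{ii}}^{\beta_i-r}\prod_{k\in I_i\setminus\{i\}}\partial_{u_{ik}}^{\beta_k}$, we get
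$$F_j(\xi)=\binom j{Kr}^{-1}\sum_\beta\frac{(W^T\xi)^\beta}{\beta!}\,\mathcal D_\beta R_{i(\beta)j}(\xi).\tag{7.3}$$

Replace $R$ by $\widetilde R$ in (7.3). By (1.3) and (7.2), the sum changes by at most $(\Lambda j)^C\eta^{1/8}$, and each new term has norm at most $(\Lambda j)^C$. The form $\mathcal D_\beta\widetilde R_{ij}$ depends only on $P_{V_i}\xi$. Thus the term indexed by $\beta$ has degree at most $Kr\le p$ in the coordinates of $V_i^\perp$. For $j\le J$, it corresponds under (1.4) to an element of $\mathcal F_J(V_i)$.

Let $\tilde f_i$ collect these elements over $i(\beta)=i$ and $p\le j\le J$. Add to $\tilde f_1$ the Hermite components of $f$ of degree below $p$, which belong to every space $\mathcal F_J(V)$. By Lemma 3(a), applied to each unit, the components of degree above $J$ have total norm at most $\Lambda^CJ^{-1/4}$. Summing the errors completes the proof. ∎

**Proof of Theorem 3.** By A3 and A4, $\mathbb E(y^2\mid x)\le\Lambda^C(1+\|x\|^2)^s$. Multiplication by a coordinate increases the $L^2(\varphi)$ norm of a polynomial of degree $j$ by a factor of at most $2\sqrt{j+1}$. Hence
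$$\mathbb E[y^2\psi^2]\le(\Lambda j)^C\quad\text{if }\deg\psi\le j,\ \ j\ge1,\ \ \|\psi\|_2=1.\tag{7.4}$$
In particular, $\sum_{j=p}^q\mathbb E\|\widehat F_j-F_j\|^2\le\Lambda^C/N$. If $N\ge\Lambda^C\tau^{-4}$, Markov's inequality gives the hypothesis of Theorem 1 with probability at least $1-\delta/3$.

Condition on this event and on that of Lemma 2. Write $f_\theta=\sum\theta_l\psi_l$. For $C_2$ large, $\eta=\Lambda^C\tau\le1$, and Theorems 1 and 2 provide a vector $\theta^*$ with
$$\|\theta^*\|\le(\Lambda J)^C,\qquad\|f-f_{\theta^*}\|_2^2\le\Lambda^CJ^{-1/2}+(\Lambda J)^C\tau^{1/4}.$$
Let $\zeta=\hat\mu-\mathbb E\hat\mu$. There are at most $(\Lambda J)^C\tau^{-2K-2}$ functions $\psi_l$, and they do not depend on the second sample. By (7.4), $\|\zeta\|^2\le(\Lambda J)^C\tau^{-2K-2}/N$ with probability at least $1-\delta/3$.

The vector $\hat\theta$ minimizes $\|f-f_\theta\|_2^2+\tau\|\theta\|^2-2\theta\cdot\zeta$. Compare it with $\theta^*$ and use $2|\theta\cdot\zeta|\le\tau\|\theta\|^2+\|\zeta\|^2/\tau$. This gives
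$$\begin{aligned}\|f-\hat f\|_2^2&\le\|f-f_{\theta^*}\|_2^2+2\tau\|\theta^*\|^2+2\|\zeta\|^2/\tau\\&\le\Lambda^CJ^{-1/2}+(\Lambda J)^C\tau^{1/4}+(\Lambda J)^C\tau^{-2K-3}/N.\end{aligned}$$
Choosing $C_1$, then $C_2$, then $C_3$ large enough makes each term at most $\epsilon^2/3$.

All matrices in the two algorithms have size at most $(\Lambda/\epsilon)^C$. Each $\psi_l$ is a polynomial of degree at most $J$ in at most $K^2+p$ linear forms. An entry of $\Gamma$ is thus a Gaussian integral of a polynomial in boundedly many variables, and expansion computes it in $(dJ)^C$ operations. ∎

**Proof of Corollary 1.** Examples 1–3 give A1 and A3, and Lemma 4 gives A2. Apply Theorem 3 with the largest of the resulting values of $B$. ∎

### 7.2. Proofs of lemmas in Section 3

**Proof of Lemma 1.** The chain rule gives $Q(\partial)(H\circ W^T)=(Q(W\partial_t)H)\circ W^T$. On a monomial supported on $S_m$, only the derivatives $\partial_k$ with $k\in S_m$ act. By the polynomial identity (2.1), $Q_i(W\partial_t)$ acts on it as $\partial_i^r$. This proves the first claim.

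If $\deg H\ge Kr$, every monomial of $H$ has some exponent at least $r$. Hence $\|H\|^2\le\sum_i\|\partial_i^rH\|^2$. The form $\partial_i^rH$ involves only the variables in $I_i$, so A2 and (1.3) give
$$\|\partial_i^rH\|\le B^q\|(\partial_i^rH)\circ W^T\|=B^q\|Q_i(\partial)(H\circ W^T)\|\le\Lambda^C\|H\circ W^T\|.\qquad∎$$

**Proof of Lemma 2.** By Markov's inequality, $\|Z\|\le\Lambda^C$ with probability at least $1-\delta/6$.

Fix $i$. Choose a unit vector $c^{(i)}$ in the kernel of $P_{U_i}Z$, as a measurable function of that matrix. Since $(I-P_{U_i})Z$ is independent of $P_{U_i}Z$, one has $a_i\sim\mathcal N(0,I-P_{U_i})$. By (3.1), $T_{a_i}Q_i=0$.

The vector $b=W^Ta_i$ vanishes on $I_i$. For $k\notin I_i$, its restriction to $I=I_k\setminus I_i$ is a centered Gaussian vector. The eigenvalues of its covariance lie in $[B^{-2},KB^2]$, because
$$\|(I-P_{U_i})W_Iu\|=\min_{u'}\|W_Iu+W_{I_i}u'\|\ge\|u\|/B.$$

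Fix $p\le j\le q$. Given $Q$, put $H=Q(W\partial_t)G_j$, so that $H$ is local and $Q(\partial)F_j=H\circ W^T$. Let $H'$ be obtained from $H$ by setting the variables in $I_i$ to zero. Every monomial of $H-H'$ meets $I_i$, and so involves only variables in $I_i^+$. Thus, for a unit vector $v\perp U_i^+$,
$$\|\partial_vQ(\partial)F_j\|=\|\partial_v(H'\circ W^T)\|\le\Lambda^C\|H'\|\le\Lambda^C\max_{k\notin I_i}\|\partial_kH'\|.\tag{7.5}$$

The form $\partial_kG_j$ involves only the variables in $I_k$. On it, $Q(W\partial_t)$ acts as a homogeneous operator of order $r$ in at most $K$ variables. As $Q$ varies, $\partial_kH'$ therefore ranges over a linear space of dimension at most $D$, and this space does not depend on $Z$. Its elements are forms of degree $j-r-1\ge D$ in the variables $I_k\setminus I_i$.

Apply Lemma 6 below with $\delta'=\delta/(6n^2q)$, and take a union bound over $i,j,k$. With probability at least $1-\delta/6$, simultaneously for all $Q$,
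$$\|\partial_kH'\|\le\Lambda^C\|\partial_b\partial_kH'\|\le\Lambda^C\|\partial_bH'\|.\tag{7.6}$$

Since $b$ vanishes on $I_i$, the form $\partial_bH'$ is obtained from $\partial_bH$ by deleting monomials. Moreover, $\partial_bH$ is local and has degree $j-r-1\ge Kr$. Lemma 1 yields
$$\|\partial_bH'\|\le\|\partial_bH\|\le\Lambda^C\|(\partial_bH)\circ W^T\|=\Lambda^C\|\partial_{a_i}Q(\partial)F_j\|.\tag{7.7}$$
Combining (7.5)–(7.7) and summing the squares over $j$ proves (3.3). ∎

**Proof of Lemma 3(a).** We use the rotation argument of [23]. Let $z,z'$ be independent standard normal vectors, and put $z_\vartheta=z\cos\vartheta+z'\sin\vartheta$. Almost surely, this ellipse meets each hyperplane at most twice. Between the intersections, $g(z_\vartheta)$ is a trigonometric polynomial of degree at most $s$. It thus has at most $C$ monotone pieces, and it is bounded by $(1+\|z\|+\|z'\|)^s$.

Take $m\ge4$ equally spaced angles. The sum of the squared increments of $g(z_\vartheta)$ between consecutive angles has expectation at most $C$. Consecutive points are Gaussian with correlation $\cos(2\pi/m)$, so
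$$2m\sum_j\big(1-\cos^j(2\pi/m)\big)\|g_{[j]}\|^2\le C.$$
For $j\ge m^2$, the factor in parentheses is at least $1/2$. Take $m=\lfloor\sqrt J\rfloor$. The case $J<16$ follows from $\|g\|_2\le C$. ∎

**Proof of Lemma 3(b).** Subtract from $h$ its Hermite components of degree below $p_0$, which form a polynomial with coefficients bounded by $C$. We may then assume that $\|h_{[j]}\|\le\eta$ for all $j\le q_0$. In this proof, brackets denote the action of a distribution. Integration by parts gives
$$|\langle h,\psi\varphi\rangle|\le C\sum_{|\beta|\le\nu}\int(1+\|z\|)^C\,|\partial^\beta\psi|\,\varphi\tag{7.8}$$
for every smooth $\psi$ whose derivatives grow polynomially.

For $R\ge2$, let $\mathcal B_R$ be the open ball of radius $R$ about the origin. Let $\chi_R$ be a smooth cutoff supported in $\mathcal B_R$ and equal to one on $\mathcal B_{R-1}$, with derivatives bounded uniformly in $R$.

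*Step 1: an annihilating operator.* A *flat* is a nonempty intersection of some of the $s$ hyperplanes, with $\mathbb R^k$ included. List the flats that meet $\mathcal B_R$ as $E_1,E_2,\dots$, in order of nonincreasing dimension. There are at most $2^s$ of them.

Fix a unit vector $\theta$. For a flat $E$, let $z_E$ be its point nearest to the origin. Split $\theta=\theta^\parallel+\theta^\perp$ into components parallel and orthogonal to $E$, and define
$$\mathcal L_E=\theta^\perp\cdot(z-z_E)+\partial_{\theta^\parallel}.$$
The first summand is multiplication by an affine function that vanishes on $E$. It commutes with the second.

Suppose that $h'$ is obtained from $h$ by applying $a$ operators of this type, and that its support in $\mathcal B_R$ lies in $E_l\cup E_{l+1}\cup\cdots$. This holds initially with $l=1$ and $a=0$. Let $z\in E_l\cap\mathcal B_R$ belong to no later flat. Every hyperplane through $z$ contains $E_l$, since otherwise its intersection with $E_l$ would be a later flat containing $z$. Two facts therefore hold near $z$.

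- The pieces of $g$ are locally invariant under translations along $E_l$, so $\partial_{\theta^\parallel}^{\,s+p_0+1}h=0$. By the Leibniz rule, $\partial_{\theta^\parallel}^{\,s+p_0+a+1}h'=0$.
- The distribution $h'$ has order at most $\nu+a$ and is supported on $E_l$. A compactly supported distribution of order $o$ annihilates test functions whose derivatives up to order $o$ vanish on its support [21, Theorem 2.3.3]. After localization, this gives $(\theta^\perp\cdot(z-z_{E_l}))^{\nu+a+1}h'=0$.

By the binomial theorem, $\mathcal L_{E_l}^{\,s+p_0+\nu+2a+1}h'$ vanishes near $z$. Differential operators do not enlarge supports, so its support in $\mathcal B_R$ lies in $E_{l+1}\cup\cdots$. This step replaces $a$ by $3a+s+p_0+\nu+1$.

After all flats are processed, we have a sequence $h^0=h,h^1,\dots,h^A$ with $A\le q_0$. Each $h^{a+1}$ equals $\mathcal L_Eh^a$ for a flat $E$ with $\|z_E\|<R$, and $h^A=0$ in $\mathcal B_R$.

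*Step 2: the Fourier transform along a ray.* Put $\Phi_a(\lambda)=\langle h^a,e^{\mathrm i\lambda\theta\cdot z}\varphi\rangle$. Use $\nabla\varphi=-z\varphi$ and $\theta^\perp\cdot z_E=\theta\cdot z_E$ to obtain
$$\Phi_{a+1}(\lambda)=\big\langle h^a,\ (\theta\cdot z-\theta\cdot z_E-\mathrm i\lambda\|\theta^\parallel\|^2)\,e^{\mathrm i\lambda\theta\cdot z}\varphi\big\rangle.$$
Equivalently,
$$\Phi_a'=(\mathrm i\,\theta\cdot z_E-\lambda\|\theta^\parallel\|^2)\,\Phi_a+\mathrm i\,\Phi_{a+1}.$$
For $\lambda\ge0$, the coefficient of $\Phi_a$ has nonpositive real part. Hence $|\Phi_a(\lambda)|\le|\Phi_a(0)|+\int_0^\lambda|\Phi_{a+1}|$, and by iteration
$$|\Phi_0(\lambda)|\le\sum_{a<A}\lambda^a|\Phi_a(0)|+\lambda^A\sup_{[0,\lambda]}|\Phi_A|.\tag{7.9}$$

Here $\Phi_a(0)=\langle h,P_a\varphi\rangle$, where $P_a$ is a polynomial of degree at most $q_0$ with coefficients bounded by $CR^C$. Thus $|\Phi_a(0)|\le CR^C\eta$.

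In $\Phi_A$, we may multiply the test function by $1-\chi_R$. Move the $A$ operators onto it and apply (7.8). The resulting integral is over $\|z\|\ge R-1$, so $|\Phi_A(\lambda)|\le C(1+\lambda)^Ce^{-R^2/4}$. Choose $R^2=4+4\log(1/\eta)$. Since $\theta$ was arbitrary, (7.9) gives
$$|\langle h,e^{\mathrm i\omega\cdot z}\varphi\rangle|\le C(1+\|\omega\|)^C\eta^{1/2}\quad\text{for all }\omega\in\mathbb R^k.\tag{7.10}$$

*Step 3: Hermite coefficients.* Let $\psi=\mathrm{He}_\alpha/\sqrt{\alpha!}$ with $|\alpha|=j$, so that $\|\partial^\beta\psi\|_2\le j^{|\beta|/2}$. Now take $R^2=4+\log(1/\eta)$. By Fourier inversion, (7.10) and the Cauchy–Schwarz inequality,
$$|\langle h,\chi_R\psi\varphi\rangle|\le C\eta^{1/2}\sum_{|\beta|\le C}\|\partial^\beta(\chi_R\psi)\|_{L^2(dz)}\le Cj^C\eta^{1/2}e^{R^2/4}\le Cj^C\eta^{1/4}.$$
By (7.8) and the Cauchy–Schwarz inequality,
$$|\langle h,(1-\chi_R)\psi\varphi\rangle|\le Cj^Ce^{-R^2/8}\le Cj^C\eta^{1/8}.$$
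There are at most $(j+1)^k$ multi-indices of degree $j$, and the claim follows. ∎

**Proof of Lemma 4.** (a) Take $Q_i(\xi)=u_i\cdot\xi$, where $u_i$ is the $i$-th column of $W(W^TW)^{-1}$.

For the other two cases, we use the identity $Q(u)=\langle Q,(u\cdot\xi)^\ell\rangle/\ell!$, valid for forms of degree $\ell$.

(b) Consider the at most $Cn$ forms $(W^T\xi)^\alpha$ with $|\alpha|=\ell$ and $\alpha$ supported on a unit. The inner product of two of them is a permanent of inner products of columns of $W$. It differs from $\alpha!\,\mathbf 1\{\alpha=\beta\}$ by at most $C\mu$. When the supports of $\alpha$ and $\beta$ are disjoint, its absolute value is at most $C\mu^\ell$. Each support meets at most $C$ others.

By Gershgorin's theorem, the Gram matrix of these forms is at least $I/2$. Hence there is a form $Q_i$ of norm at most $C$ with $\langle Q_i,(W^T\xi)^\alpha\rangle=\ell!\,\mathbf 1\{\alpha=\ell e_i\}$. This is (2.1). Gershgorin's theorem also gives $\sigma_{\min}(W_{I_i\cup I_k})\ge1/2$.

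(c) Singular value bounds for lifts of perturbed matrices were developed in [5]. The weaker bound needed here has a short direct proof.

Put $\Lambda_0=2dn/(\rho\delta)$. For small $c_0$, one has $d\ge2K^2$. Below we use at most $Cn^2$ events, each with failure probability at most $\delta/(Cn^2)$. First, $\max_i\|w_i\|\le\Lambda_0^C$. Next, let $I=I_i\cup I_k$ or $I=I_i^+$. The form $\det(X^TX)$ equals one at an orthonormal frame. Lemma 5 and the bound on the column norms therefore give $\sigma_{\min}(W_I)\ge\Lambda_0^{-C}$.

Fix $i$ and condition on the columns outside $I_i$. Let $\mathcal Z$ be the span of the forms $(W^T\xi)^\alpha$, where $|\alpha|=\ell$ and $\alpha$ is supported on a unit disjoint from $I_i$. Then $\dim\mathcal Z\le Cn$.

For $X\in\mathbb C^{d\times|I_i|}$, let $\mathsf S(X)$ be the map $H\mapsto H\circ X^T$ on forms of degree $\ell$. It is an isometry when $X$ has orthonormal columns. The unitary group acts irreducibly on complex forms of degree $\ell$. By Schur's lemma, a uniformly random orthonormal frame $X$ satisfies
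$$\mathbb E\|P_{\mathcal Z}\mathsf S(X)\|_F^2\le C\dim\mathcal Z\Big/\tbinom{d+\ell-1}{\ell}\le1/2.$$
Choose a frame $X_0$ for which this squared norm is at most $1/2$. Then
$$\Psi(X)=\det\big(\mathsf S(X_0)^*(I-P_{\mathcal Z})\,\mathsf S(X)\big)$$
is a form of bounded degree with $\Psi(X_0)\ge2^{-C}$. By Lemma 5, $|\Psi(W_{I_i})|\ge\Lambda_0^{-C}$. It follows that $\sigma_{\min}((I-P_{\mathcal Z})\mathsf S(W_{I_i}))\ge\Lambda_0^{-C}$.

Consequently, there is a real form $Q'\perp\mathcal Z$ with $\|Q'\|\le\Lambda_0^C$ and $\mathsf S(W_{I_i})^TQ'=t_i^\ell$. It satisfies $Q'(Wc)=c_i^\ell$ for $c$ supported on $I_i$. It also satisfies $Q'(Wc)=0$ for $c$ supported on a unit disjoint from $I_i$.

Take $u$ with $\|u\|\le\Lambda_0^C$ and $u\cdot w_k=\mathbf 1\{k=i\}$ for $k\in I_i^+$. Set $Q_i(\xi)=(u\cdot\xi)Q'(\xi)$. For units that contain $i$, we get $Q_i(Wc)=c_i^{\ell+1}$. For other units that meet $I_i$, the first factor vanishes. For all remaining units, the second factor vanishes. ∎

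### 7.3. Supplementary lemmas

**Lemma 5.** *Let $\Psi$ be a form of degree $k$ with complex coefficients. Let $z_0\neq0$ be a complex vector, $z$ a real vector, $\gamma$ a standard normal vector, and $\varrho>0$. With probability at least $1-\delta'$,*
$$|\Psi(z+\varrho\gamma)|\ge\big(\varrho\,\delta'/(C\|z_0\|)\big)^k\,|\Psi(z_0)|,$$
*where $C$ depends only on $k$.*

**Proof.** The Carbery–Wright inequality [6] states that a real polynomial $P\neq0$ of degree at most $k$ satisfies $\mathbb P(|P(\gamma)|\le t\|P\|_2)\le C'kt^{1/k}$, with an absolute constant $C'$. Apply it to whichever of the real and imaginary parts of $\Psi(z+\varrho\gamma)$ has the larger norm. The Hermite component of degree $k$ of $\Psi(z+\varrho\gamma)$ has norm $\varrho^k\|\Psi\|$. Finally, $|\Psi(z_0)|\le\|\Psi\|\,\|z_0\|^k$. ∎

**Lemma 6.** *Let $\mathcal E$ be a linear space of forms of degree $j$ in at most $K$ variables, with $\dim\mathcal E\le j$. Let $b\sim\mathcal N(0,\Sigma)$, where $B^{-2}I\preceq\Sigma\preceq KB^2I$. With probability at least $1-\delta'$,*
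$$\|H\|\le(2B/\delta')^C\,\|\partial_bH\|\quad\text{for all }H\in\mathcal E,$$
*where $C$ depends only on $j$ and $K$.*

**Proof.** We may assume $\mathcal E\ne0$. We first show that $\partial_b$ is injective on $\mathcal E$ for some $b$. The argument uses products of directional derivatives, a device from [12].

Suppose that $\partial_b$ is never injective. Its matrix then has a nontrivial kernel over the field of rational functions of $b$. Clearing denominators gives a nonzero polynomial map $b\mapsto H_b\in\mathcal E$ with $\partial_bH_b=0$. Let $\mathcal E'$ be the span of its values, and let $m=\dim\mathcal E'$, so that $1\le m\le j$.

For a dense set of tuples $(b_1,\dots,b_m)$, the forms $H_{b_1},\dots,H_{b_m}$ are a basis of $\mathcal E'$. For these tuples, $\partial_{b_1}\cdots\partial_{b_m}$ annihilates $\mathcal E'$. By continuity, it does so for all tuples. But a nonzero form of degree $j$ has a nonzero derivative of every order $m\le j$, which is a contradiction.

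Let $\Psi_{\mathcal E}(b)$ be the product of the squared singular values of $\partial_b$ on $\mathcal E$. We have shown that it is a nonzero form in $b$. Its maximum on the unit sphere is positive and depends continuously on $\mathcal E$. By compactness of the Grassmannians, this maximum is at least $1/C$.

The form $\gamma\mapsto\Psi_{\mathcal E}(\Sigma^{1/2}\gamma)$ is therefore at least $1/C$ at some point of norm at most $B$. By Lemma 5 and Markov's inequality, with probability at least $1-\delta'$ we have both $\Psi_{\mathcal E}(b)\ge(\delta'/2B)^C$ and $\|b\|\le(2B/\delta')^C$. All singular values of $\partial_b$ are at most $\sqrt j\,\|b\|$, so the smallest one is at least $(\delta'/2B)^C$. ∎
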